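# On the Values That Single Out Maximum Nash Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive welfarist rule allocates indivisible goods by maximizing $\sum_i f(u_i(A_i))$ for a strictly increasing function $f$. Celine, Suksompong, and Yuen showed that if $f$ is continuous and the rule guarantees envy-freeness up to one good (EF1) for identical goods of arbitrary positive values, then $f$ is logarithmic, so the rule is maximum Nash welfare. We determine exactly which values this conclusion needs. It holds for a set $V$ of positive values if and only if $\inf V=0$ and $V$ is not contained in a geometric progression. For such $V$, continuity can be dropped, and EF1 can be weakened to an imbalance of $o(m)$ among $m$ goods, uniformly in the values. For welfarist rules that need not be additive, we determine exactly which classes of identical-good instances single out maximum Nash welfare. We also settle two open problems by characterizing the additive welfarist rules that guarantee EF1 for integer-valued instances and for normalized two-agent instances. Throughout, instances are assumed to allow positive utility for every agent.

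## 1 Introduction

A rule for dividing indivisible goods is usually expected to be both fair and efficient. The standard fairness benchmark is *envy-freeness up to one good (EF1)*, under which any envy disappears once some good is taken out of the envied bundle. Caragiannis et al. [2019] proved that the *maximum Nash welfare (MNW)* rule, which maximizes the product of the utilities, is EF1 and Pareto optimal.

MNW is the *additive welfarist rule* with $f=\log$, where the rule with $f$ maximizes the sum of $f$ over the agents' utilities. Suksompong [2023] showed that no other differentiable $f$ leads to a different rule guaranteeing EF1, and Yuen and Suksompong [2023] treated continuous welfare functions that need not be additive. Celine, Suksompong, and Yuen [2026], henceforth CSY, proved that for continuous $f$, identical goods already suffice to single out MNW. The strongest result in this line that we know of is due to Celine, Suksompong, and Teh [2026], henceforth CST. It states that among continuous, strictly increasing welfare functions, even proportionality up to $k$ goods on identical-good instances leaves only MNW.

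All of these results let the goods take every positive real value. Some freedom in the values is needed, since other rules guarantee EF1 for integers [Montanari et al., 2025; CSY]. However, the size of the set of values is a poor guide to what happens.

**Example 1.1.** The following are consequences of our results.

- If all values are powers of two, the rule with $f(x)=\log x+\frac1{100}\sin(2\pi\log_2x)$ guarantees EF1.
- If the single value $1/3$ is allowed in addition to $1/2,1/4,1/8,\dots$, then only logarithmic functions guarantee EF1, even for identical goods.
- If every real value in $[1,\infty)$ is allowed, the rule with $f(x)=\log(x+1)$ guarantees EF1 for identical goods.

In this paper, we locate the exact boundary between the sets of values that single out MNW and those that do not.

### 1.1 Our Results

We fix $n\ge2$ agents and consider only instances in which all agents can obtain positive utility simultaneously. Functions $f$ are strictly increasing but need not be continuous. Call a set $V$ of positive values *geometric* if it is contained in a geometric progression.

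Our main result, Theorem 3.1, is that EF1 on identical goods with values in $V$ forces $f$ to be logarithmic **if and only if $\inf V=0$ and $V$ is not geometric**. For such $V$, it suffices that the imbalance between bundle sizes is uniformly sublinear in the number of goods, on instances that use only two values each. This strengthens both the identical-good and the two-value characterization of CSY (their Theorems 3.1 and 3.14). It also strengthens the additive case of the theorem of CST.

Table 1 describes the remaining sets $V$. CSY suggested that scale-invariance is the source of the fairness of MNW, and Theorem 3.2 makes this exact. When $\inf V=0$, guaranteeing EF1 is equivalent to strict concavity together with invariance under the ratios that occur in $V$.

| | $V$ not geometric | $V$ geometric |
|---|---|---|
| $\inf V=0$ | Exactly the logarithmic functions (Theorem 3.1) | Exactly the strictly concave $V$-invariant functions (Theorem 3.2) |
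| $\inf V>0$ | All are asymptotically logarithmic, but not all are logarithmic (Theorems 3.1, 3.7) | Some are not even asymptotically logarithmic (Theorem 3.7) |

*Table 1: The functions whose rules guarantee EF1 on identical-good instances with values in $V$ (see Definition 2.1).*

For welfarist rules that need not be additive, the boundary lies elsewhere. Theorem 3.9 gives a necessary and sufficient condition for an arbitrary class of identical-good instances to single out MNW among these rules. It extends the MNW characterization of CST and shows that its domain cannot be thinned further.

Finally, our tools answer two questions left open by CSY. For normalized two-agent instances, the rule with $f$ guarantees EF1 exactly when $f(e^s)$ is concave in $s$ (Theorem 3.10). For integer-valued instances, the necessary condition found by CSY is also sufficient, and normalization makes no difference when $n\ge3$ (Theorem 4.1).

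The main proof compares marginal gains in large instances, much as Segal-Halevi and Sziklai [2019] do for a divisible resource. When $V$ is sparse, a direct comparison relates a given utility level only to very distant ones. We therefore pass from that level to a huge one by means of a tiny value, and return along a different pair of values.

## 2 Preliminaries

An *instance* consists of agents $N=\{1,\dots,n\}$ with $n\ge2$, a set $M$ of $m$ goods, and additive utility functions $u_i:2^M\to\mathbb R_{\ge0}$. An *allocation* is a partition $(A_1,\dots,A_n)$ of $M$. It is *EF1* if for all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$. Every instance is assumed to be *positive-admitting*, meaning that some allocation gives all agents positive utility.

Let $V\subseteq\mathbb R_{>0}$ be nonempty. An instance is

- *$V$-valued* if $u_i(g)\in V\cup\{0\}$ for all $i$ and $g$;
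- *identical-good* if each agent $i$ has the same value $a_i>0$ for all goods;
- *normalized* if $u_i(M)$ is the same for all agents.

We write $\mathcal I(V)$ for the class of $V$-valued identical-good instances, and $\mathcal I_2(V)$ for the subclass with $a_2=\dots=a_n$. For identical goods, EF1 means that any two bundle sizes differ by at most one.

Given a strictly increasing $f:\mathbb R_{\ge0}\to\mathbb R\cup\{-\infty\}$, the *rule with $f$* chooses the allocations that maximize the *welfare* $\sum_i f(u_i(A_i))$. The maximum is finite because the instance is positive-admitting. A rule *guarantees EF1* on a class if every allocation it chooses there is EF1.

A rule is *asymptotically even* on a class of identical-good instances if the following holds. For every $\eta>0$ there is $m_0$ such that, in each instance of the class with $m\ge m_0$, *some* chosen allocation satisfies
$$(1-\eta)m/n\le|A_i|\le(1+\eta)m/n\qquad\text{for all }i.$$
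For any fixed $k$, envy-freeness or proportionality up to $k$ goods gives $|A_i|\ge m/n-k$ for all $i$, and hence implies this property.

**Definition 2.1.** A set $V$ is *geometric* if $V\subseteq\{c\lambda^j:j\in\mathbb Z\}$ for some $c>0$ and $\lambda>1$. A function $f$ is

- *logarithmic* if $f(x)=\alpha\log x+\beta$ for all $x\ge0$, where $\alpha>0$, $\beta\in\mathbb R$, and $\log 0=-\infty$;
- *asymptotically logarithmic* if there is $\alpha>0$ with $\lim_{x\to\infty}(f(tx)-f(x))=\alpha\log t$ for all $t>0$;
- *$V$-invariant* if for each ratio $\lambda=a/b$ with $a,b\in V$, the difference $f(\lambda x)-f(x)$ is constant in $x>0$.

A multiplicative subgroup of $\mathbb R_{>0}$ is either cyclic or dense. Hence, the ratios of a non-geometric set generate a dense subgroup.

Concavity of $f$ always refers to $\mathbb R_{>0}$. If $f$ is concave, we write $p$ for its right derivative, which is positive, non-increasing, and right-continuous.

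### 2.1 Examples of Additive Welfarist Rules

For $\lambda>1$, let $\omega=2\pi/\log\lambda$, fix $\epsilon>0$ with $\epsilon(\omega+\omega^2)<1$, and define
$$f_\lambda(x)=\log x+\epsilon\sin(\omega\log x),\qquad f_\lambda(0)=-\infty.$$
This function is strictly increasing and strictly concave, because
$$xf_\lambda'(x)=1+\epsilon\omega\cos(\omega\log x)>0,\qquad x^2f_\lambda''(x)=-1-\epsilon\omega\cos(\omega\log x)-\epsilon\omega^2\sin(\omega\log x)<0.$$
It is $V$-invariant whenever $V\subseteq\{c\lambda^j:j\in\mathbb Z\}$. It is not asymptotically logarithmic, since $f_\lambda(\sqrt\lambda\,x)-f_\lambda(x)=\frac12\log\lambda-2\epsilon\sin(\omega\log x)$ has no limit.

We will also use the shifted logarithm $\log(x+\delta)$ and, on the integers, the modified harmonic function $h_c(x)=\sum_{t=1}^x1/(t+c)$ for $c>-1$.

## 3 Real-Valued Instances

### 3.1 Identical-Good Instances

We begin with the main theorem.

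**Theorem 3.1.** *Fix $n\ge2$ and a nonempty set $V\subseteq\mathbb R_{>0}$. The following are equivalent.*

*(a) $\inf V=0$ and $V$ is not geometric.*

*(b) Every strictly increasing $f$ whose rule is asymptotically even on $\mathcal I_2(V)$ is logarithmic.*

*(c) Every strictly increasing $f$ that is smooth on $\mathbb R_{>0}$ and whose rule guarantees EF1 on $\mathcal I(V)$ is logarithmic.*

The same argument identifies all the fair rules when $\inf V=0$, whether or not $V$ is geometric.

**Theorem 3.2.** *Fix $n\ge2$, a set $V\subseteq\mathbb R_{>0}$ with $\inf V=0$, and a strictly increasing $f$. The following are equivalent.*

*(a) The rule with $f$ guarantees EF1 on all $V$-valued instances.*

*(b) The rule with $f$ guarantees EF1 on $\mathcal I_2(V)$.*

*(c) $f$ is strictly concave and $V$-invariant.*

We prove both theorems through four lemmas. The first supplies the regularity that we have not assumed.

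**Lemma 3.3.** *Let $\inf V=0$. Suppose that the rule with $f$ is asymptotically even on the instances in $\mathcal I(V)$ with $a_1=\dots=a_n$. Then $f$ is concave, and hence continuous, on $\mathbb R_{>0}$.*

*Proof.* Let $0<h<x$, and suppose first that $f$ is continuous at $x$ and at $x\pm h$. For $a\in V$, put $k=\lfloor x/a\rfloor$ and $s=\lfloor h/a\rfloor$, and take $nk$ goods worth $a$ to everyone.

Let $a\to0$ in $V$. By asymptotic evenness, there are chosen allocations in which every utility tends to $x$. The maximum welfare therefore tends to $nf(x)$. The welfare of the bundle sizes $(k+s,k-s,k,\dots,k)$ tends to $f(x+h)+f(x-h)+(n-2)f(x)$. Thus
$$2f(x)\ge f(x+h)+f(x-h).$$

Now let $0<h<x$ be arbitrary. Since $f$ has only countably many discontinuities, the inequality holds with $x+t$ in place of $x$ along some sequence $t\downarrow0$. So the right limit $f_+(x)=\lim_{t\downarrow0}f(x+t)$ is midpoint concave. A monotone midpoint concave function on an open interval is concave and continuous. Hence $f$ has no jumps, and $f=f_+$ on $\mathbb R_{>0}$. ∎

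Next, we compare marginal gains across values. It is important that the threshold $T$ below does not depend on the values.

**Lemma 3.4.** *Suppose that $f$ is concave and its rule is asymptotically even on $\mathcal I_2(V)$. For every $\theta>1$, there is $T$ such that*
$$a\,p(\theta ta)\le b\,p(tb)\qquad\text{for all }a,b\in V\text{ and all real }t\ge T.\tag{1}$$

*Proof.* Choose $\eta\in(0,1/2)$ with $(1+2\eta)/(1-2\eta)<\theta$, and let $m_0$ be the corresponding threshold. Put $k=\lceil t/(1-2\eta)\rceil$. For all $t$ beyond some $T$ that does not depend on $a$ or $b$, we have
$$nk\ge m_0,\qquad \eta k\ge1,\qquad t\le(1-2\eta)k,\qquad(1+2\eta)k\le\theta t.$$
Take $nk$ goods, each worth $a$ to agent 1 and $b$ to the other agents. Some chosen allocation has all bundle sizes $k_i$ in $[(1-\eta)k,(1+\eta)k]$. In particular, $k_1+1\le\theta t$ and $k_2-1\ge t$.

Moving a good from agent 2 to agent 1 does not increase the welfare. Together with concavity, this gives
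$$a\,p(\theta ta)\le f((k_1+1)a)-f(k_1a)\le f(k_2b)-f((k_2-1)b)\le b\,p(tb).\qquad∎$$

The central step applies (1) twice, with a tiny value as an intermediary.

**Lemma 3.5.** *Let $\inf V=0$, and suppose that the rule with $f$ is asymptotically even on $\mathcal I_2(V)$. Then $f$ is concave and $V$-invariant.*

*Proof.* Concavity is Lemma 3.3. Fix $a,b\in V$, $x>0$, and $\theta>1$. Let $\lambda=a/b$, and let $T$ be as in Lemma 3.4. Choose $c\in V$ so small that both $t=x/c$ and $t'=\theta\lambda t$ are at least $T$.

Inequality (1) for the pair $(a,c)$ at $t$ reads
$$a\,p(\theta ta)\le c\,p(x).$$
Since $t'b=\theta ta$ and $\theta t'c=\theta^2\lambda x$, inequality (1) for the pair $(c,b)$ at $t'$ reads
$$c\,p(\theta^2\lambda x)\le b\,p(\theta ta).$$
Multiplying the second inequality by $\lambda$ and combining it with the first, we obtain $\lambda p(\theta^2\lambda x)\le p(x)$. Letting $\theta\downarrow1$ gives $\lambda p(\lambda x)\le p(x)$.

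The same inequality for the ratio $b/a$ at the point $\lambda x$ gives $p(x)\le\lambda p(\lambda x)$. Hence the locally Lipschitz function $f(\lambda x)-f(x)$ has right derivative zero everywhere, and so it is constant. ∎

For the converse, we transfer the good that Caragiannis et al. [2019] use in their analysis of MNW. The point is that only a single ratio of values is needed to evaluate this transfer.

**Lemma 3.6.** *If $f$ is strictly concave and $V$-invariant with $f(0)=-\infty$, then its rule guarantees EF1 on all $V$-valued instances.*

*Proof.* Suppose that in a chosen allocation, agent $i$ violates EF1 towards agent $j$. Write $y=u_i(A_i)$, $B=u_i(A_j)$, and $X=u_j(A_j)$. We have $y>0$ because the welfare is finite.

Among the goods in $A_j$ that $i$ values positively, let $g$ minimize $u_j(g)/u_i(g)$. Put $a=u_j(g)$ and $b=u_i(g)$. If $a=0$, moving $g$ to $i$ would increase the welfare. Hence $\lambda=a/b$ is a ratio of two elements of $V$.

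The choice of $g$ gives $X\ge\lambda B$, and the violation of EF1 gives $B-b>y$. So $X/\lambda-b>y>0$. By invariance and strict concavity,
$$f(X)-f(X-a)=f(X/\lambda)-f(X/\lambda-b)<f(y+b)-f(y).$$
Moving $g$ to $i$ therefore increases the welfare, a contradiction. ∎

*Proof of Theorem 3.1.* (a) ⇒ (b): By Lemma 3.5, $f$ is continuous on $\mathbb R_{>0}$ and $V$-invariant. The numbers $\lambda>0$ for which $f(\lambda x)-f(x)$ is constant form a multiplicative group. This group is closed by continuity and dense because $V$ is not geometric, so it is all of $\mathbb R_{>0}$.

Thus $f(\lambda x)-f(x)=f(\lambda)-f(1)$ for all $\lambda,x>0$. This says that the increasing function $s\mapsto f(e^s)-f(1)$ is additive, and hence linear. So $f(x)=\alpha\log x+\beta$ for $x>0$, with $\alpha>0$. Monotonicity forces $f(0)=-\infty$.

(b) ⇒ (c): Guaranteeing EF1 on $\mathcal I(V)$ implies asymptotic evenness on $\mathcal I_2(V)$.

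(c) ⇒ (a): If $V$ is geometric with ratio $\lambda$, then $f_\lambda$ violates (c) by Lemma 3.6.

Suppose instead that $\delta=\inf V>0$, and take $f(x)=\log(x+\delta)$, as CSY do for the integers. Consider an allocation of an instance in $\mathcal I(V)$ with $|A_j|\ge|A_i|+2$. Moving a good from $j$ to $i$ changes the welfare by
$$\log\Big(1+\frac1{|A_i|+\delta/a_i}\Big)-\log\Big(1+\frac1{|A_j|-1+\delta/a_j}\Big).$$
This is positive because $|A_i|+\delta/a_i\le|A_i|+1<|A_j|-1+\delta/a_j$. So the rule guarantees EF1 on $\mathcal I(V)$, and (c) fails. ∎

*Proof of Theorem 3.2.* Note that $V$-invariance implies $f(0)=-\infty$. Indeed, $V$ has a ratio $\lambda>1$, and each division of $x$ by $\lambda$ lowers $f(x)$ by the same positive amount. Hence (c) ⇒ (a) is Lemma 3.6, while (a) ⇒ (b) is immediate.

(b) ⇒ (c): By Lemma 3.5, $f$ is concave and $V$-invariant. If it is not strictly concave, it is affine on some interval. Choose $a\in V$ and $k\ge2$ with $(k-1)a$ and $(k+1)a$ in this interval, and take $nk$ goods worth $a$ to everyone. The even split is optimal by concavity. The bundle sizes $(k+1,k-1,k,\dots,k)$ have the same welfare but are not EF1, contradicting (b). ∎

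### 3.2 Values Bounded Away from Zero

The two conditions in Theorem 3.1(a) have separate roles. Even when $\inf V>0$, a non-geometric set determines $f$ at infinity. For instance, the three values $1,2,3$ do so, whereas two values never do.

**Theorem 3.7.** *Fix $n\ge2$ and a nonempty set $V\subseteq\mathbb R_{>0}$. The following are equivalent.*

*(a) $V$ is not geometric.*

*(b) Every strictly increasing $f$ whose rule guarantees EF1 on $\mathcal I(V)$ is asymptotically logarithmic.*

Write $\Delta_k(a)=f((k+1)a)-f(ka)$. We isolate the analytic part of the proof, since it is needed again in Section 4. Its last step is a standard argument from the theory of regular variation [Bingham et al., 1987].

**Lemma 3.8.** *Let $V$ be non-geometric, and let $f$ be strictly increasing with $\Delta_k(b)>\Delta_{k+1}(a)$ for all $a,b\in V$ and integers $k\ge1$. Then $f$ is asymptotically logarithmic.*

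*Proof.* For each $a\in V$, the positive sequence $\Delta_k(a)$ decreases. By the hypothesis, its limit $L$ is the same for all $a$. Then $f(ka)/k\to L$, so $f(x)/x\to L/a$ by monotonicity. As $V$ has more than one element, $L=0$.

Fix $a,b\in V$, let $\lambda=a/b$, and put
$$D_k=f((k+1)a)-f(kb),\qquad E_k=f(ka)-f((k+1)b).$$
The hypothesis shows that $D_k$ decreases and $E_k$ increases. Also, $D_k-E_k=\Delta_k(a)+\Delta_k(b)\to0$. For $x\in[kb,(k+1)b]$, we have $E_k\le f(\lambda x)-f(x)\le D_k$. Hence the finite limit
$$c(\lambda)=\lim_{x\to\infty}\big(f(\lambda x)-f(x)\big)$$
exists. It is positive if $a>b$, because $E_k>0$ for large $k$.

The numbers $\lambda>0$ for which this finite limit exists form a group $G$, which is dense. On $G$, the function $c$ is non-decreasing and satisfies $c(\lambda\mu)=c(\lambda)+c(\mu)$. Comparing the powers of any $\lambda\in G$ with those of a fixed ratio $a/b>1$ gives $c(\lambda)=\alpha\log\lambda$ for some $\alpha>0$. By monotonicity of $f$, approximating any $t>0$ from both sides by elements of $G$ completes the proof. ∎

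*Proof of Theorem 3.7.* (a) ⇒ (b): As in [CSY, Lemma 3.2], take $(k+1)n$ goods, each worth $a$ to agent 1 and $b$ to the others. Only the even split is EF1, so moving a good from agent 2 to agent 1 strictly lowers its welfare. This gives $\Delta_k(b)>\Delta_{k+1}(a)$, and Lemma 3.8 applies.

(b) ⇒ (a): If $V$ is geometric with ratio $\lambda$, then $f_\lambda$ violates (b) by Lemma 3.6. ∎

### 3.3 Non-Additive Welfarist Rules

A *welfare function* is a non-decreasing function $W:\mathbb R_{\ge0}^n\to\mathbb R\cup\{-\infty\}$ that is strictly increasing in each coordinate on $\mathbb R^n_{>0}$. Its rule chooses the allocations whose utility vectors maximize $W$.

For an identical-good instance $I$, let $s(I)=(u_i(M)/n)_{i\in N}$ be the vector of proportional shares. Call a class $\mathcal C$ of identical-good instances *rich* if every positive vector is the limit of $s(I)$ along some sequence in $\mathcal C$ with $m\to\infty$.

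**Theorem 3.9.** *Fix $n\ge2$ and a class $\mathcal C$ of identical-good instances. The following are equivalent.*

*(a) $\mathcal C$ is rich.*

*(b) If the rule of a welfare function is asymptotically even on $\mathcal C$, then it chooses only MNW allocations in every instance.*

*(c) If the rule of a welfare function that is continuous on $\mathbb R^n_{>0}$ guarantees EF1 on $\mathcal C$, then it chooses only MNW allocations in every instance.*

The first implication adapts the small-step argument of CST, using strict inequalities in place of continuity.

*Proof.* (a) ⇒ (b): We claim that for positive vectors $y$ and $z$,
$$\sum_i z_i/y_i<n\quad\Longrightarrow\quad W(z)<W(y).\tag{2}$$
Choose $\theta<1$ with $\sum_i z_i/y_i<\theta n$, and take instances in $\mathcal C$ with $m\to\infty$ and $s=s(I)\to\theta y$. Some chosen utility vectors tend to $\theta y$, so their welfare is eventually below $W(y)$. On the other hand, agent $i$ reaches utility $z_i$ with at most $mz_i/(ns_i)+1$ goods, and these numbers eventually sum to at most $m$. The maximum welfare is then at least $W(z)$, which proves (2).

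Now let $y,z$ be positive with $\prod_i z_i<\prod_i y_i$. For a large integer $R$,
$$\sum_i(z_i/y_i)^{1/R}=n+\frac1R\sum_i\log(z_i/y_i)+O(R^{-2})<n.$$
Applying (2) to consecutive vectors $\big(y_i(z_i/y_i)^{r/R}\big)_{i\in N}$ for $r=0,\dots,R$ yields $W(z)<W(y)$. The same conclusion holds if $z$ has a zero coordinate, because $z$ then lies below a positive vector whose product is less than that of $y$. This proves (b).

(b) ⇒ (c) is immediate.

(c) ⇒ (a): Suppose that $\mathcal C$ is not rich. Then there are a positive vector $w$ and numbers $\rho>0$ and $m_0>n$ such that every $I\in\mathcal C$ with $m\ge m_0$ satisfies
$$\max_i|\log(s_i(I)/w_i)|\ge2\rho.\tag{3}$$
For positive $z$, define
$$\psi(z)=\max\Big\{0,\ \rho-\max_i|\log(z_i/w_i)|\Big\},\qquad W(z)=\sum_i\log z_i+\epsilon\psi(z),$$
and let $W=-\infty$ elsewhere. For $\epsilon\in(0,1)$, this is a welfare function that is continuous on $\mathbb R^n_{>0}$.

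Let $\gamma=e^{-\rho}-1+\rho>0$, and enlarge $m_0$ so that $-n\log(1-n/m_0)<\gamma/2$. Choose $\epsilon$ so that $\epsilon\rho$ is less than $\gamma/2$ and less than every positive difference between two values of $\sum_i\log k_i$, where the $k_i$ are positive integers with sum below $m_0$.

Suppose that in some $I\in\mathcal C$, a chosen allocation with sizes $k_i$ and utility vector $z$ is not EF1. An EF1 allocation has a strictly larger Nash product. Hence $\psi(z)>0$, and $\sum_i\log k_i$ falls short of its value at the EF1 allocation by a positive amount of at most $\epsilon\rho$. By the choice of $\epsilon$, we have $m\ge m_0$.

Put $r_i=nk_i/m$, so that $z_i=r_is_i(I)$ and $\sum_i r_i=n$. Every bundle of an EF1 allocation has at least $m/n-1$ goods, so
$$\sum_i(r_i-1-\log r_i)=-\sum_i\log r_i\le\epsilon\rho-n\log(1-n/m)<\gamma.$$
Each term on the left is nonnegative, and it is at least $\gamma$ if $|\log r_i|\ge\rho$. Thus $|\log r_i|<\rho$ for all $i$. Together with $\psi(z)>0$, this contradicts (3). So the rule guarantees EF1 on $\mathcal C$.

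Finally, let $w'=(e^{\rho+\epsilon\rho/2}w_1,\ e^{-\rho}w_2,\ w_3,\dots,w_n)$. It has a larger product than $w$, but $W(w')<W(w)$. Take goods $g_1,\dots,g_n$ with $u_i(g_i)=w_i$, $u_1(g_2)=w_1'$, $u_2(g_1)=w_2'$, and all other values zero. The only positive utility vectors are $w$ and $w'$. The rule chooses $w$, so (c) fails. ∎

For example, the values $\{1/j:j\ge1\}$ give a rich class even when $m$ is confined to an arbitrary infinite set: take $a_i=1/\lceil m/(nw_i)\rceil$ to approach $w$. In contrast, $V=\{1/j!:j\ge1\}$ has no ratio in $(1,2)$, so $\mathcal I(V)$ is not rich. This set does satisfy Theorem 3.1(a), since $2$ and $3$ are among its ratios. It therefore singles out MNW among additive welfarist rules, but not among all welfarist rules.

### 3.4 Normalized Instances

We return to additive rules. For normalized instances with $n\ge3$, CSY showed that a continuous $f$ must be logarithmic. For $n=2$, other rules guarantee EF1 [Eckart et al., 2024], and CSY left a gap between a necessary and a sufficient condition. We close this gap.

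**Theorem 3.10.** *Let $n=2$, and let $f$ be strictly increasing. The following are equivalent.*

*(a) The rule with $f$ guarantees EF1 on normalized instances.*

*(b) The function $s\mapsto f(e^s)$ is concave on $\mathbb R$.*

*Proof.* (a) ⇒ (b): The instances in Lemma 3.3 are normalized, so $f$ is concave. The right derivative of $f(e^s)$ is $e^sp(e^s)$, so it suffices to show that $xp(x)$ is non-increasing.

Otherwise, there are $x<z<2x$ with $xp(x)<zp(z)$. Choose $x'\in(x,z)$ with $x'p(x)<zp(z)$. Take one large good worth $x$ to agent 1 and $x+x'-z>0$ to agent 2. Add $r$ small goods, each worth $x'/r$ to agent 1 and $z/r$ to agent 2. Both agents have total value $x+x'$.

Give the large good to agent 1 and the small goods to agent 2, so that the utilities are $(x,z)$. This allocation maximizes $p(x)u_1(A_1)+p(z)u_2(A_2)$ good by good, since
$$p(x)x\ge p(z)(x+x'-z)\qquad\text{and}\qquad p(z)z>p(x)x'.$$
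As $f$ lies below its supporting lines at $x$ and $z$, the allocation also maximizes the welfare. But it is not EF1 once $x<x'(1-1/r)$, a contradiction.

(b) ⇒ (a): By [CSY, Proposition 3.18], statement (a) holds provided that
$$f(a)+f(b)<f(c)+f(d)$$
for all $a,b,c,d\ge0$ with $\min\{a,b\}\le\min\{c,d\}$ and $ab<cd$. To verify this, assume $a\le b$ and $a\le c\le d$.

A concave, strictly increasing function on $\mathbb R$ is unbounded below, so $f(0)=-\infty$. This settles the case $a=0$. The case $c>b$ follows from monotonicity. If $0<a\le c\le b$, then $\log c$ and $\log(ab/c)$ lie between $\log a$ and $\log b$ and have the same sum. Hence (b) gives $f(a)+f(b)\le f(c)+f(ab/c)<f(c)+f(d)$. ∎

## 4 Integer-Valued Instances

We now let $V=\mathbb Z_{>0}$ and allow goods that are not identical. CSY proved that the following condition, their Condition 6a, is necessary for guaranteeing EF1:
$$f((k+1)b-1)-f(kb-1)>f((k+1)a)-f(ka)\qquad\text{for all }k,a,b\in\mathbb Z_{>0}.\tag{4}$$
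They asked for an exact characterization. We show that (4) is one.

**Theorem 4.1.** *Fix $n\ge2$ and a strictly increasing $f$. The following are equivalent.*

*(a) The rule with $f$ guarantees EF1 on integer-valued instances.*

*(b) $f$ satisfies (4).*

*If $n\ge3$, they are also equivalent to:*

*(c) The rule with $f$ guarantees EF1 on normalized integer-valued instances.*

The key is that (4) traps every unit increment of $f$ between two increments of a single logarithm.

**Lemma 4.2.** *If $f$ satisfies (4), then there is $\alpha>0$ such that*
$$f(k+1)-f(k)\le\alpha\log(1+1/k)\le f(k)-f(k-1)\qquad\text{for all }k\in\mathbb Z_{>0}.\tag{5}$$
*Conversely, if (5) holds and its first inequality is always strict, then $f$ satisfies (4).*

*Proof.* Taking $a=b=1$ in (4) shows that the unit increments of $f$ decrease. Hence
$$\Delta_k(b)\ge f((k+2)b-1)-f((k+1)b-1)>\Delta_{k+1}(a).$$
By Lemma 3.8, $f$ is asymptotically logarithmic with some constant $\alpha>0$. In particular, $f(x)-f(x-1)\to0$. So for fixed $k$, each side of (4) tends to $\alpha\log(1+1/k)$ as its variable $a$ or $b$ grows. Taking $a=1$ and $b\to\infty$ gives the first inequality in (5). Taking $b=1$ and $a\to\infty$ gives the second.

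For the converse, summing (5) shows that the left side of (4) is at least $\alpha\log(1+1/k)$ and the right side is less than this. ∎

*Proof of Theorem 4.1.* (b) ⇒ (a): Suppose that in a chosen allocation, agent $i$ violates EF1 towards agent $j$. Let $y=u_i(A_i)$, $B=u_i(A_j)$, and $X=u_j(A_j)$. Let $S$ be the set of goods in $A_j$ that $i$ values positively, and write $b_g=u_i(g)$ and $a_g=u_j(g)$.

By integrality, $y+1\le B-b_g$ for all $g\in S$, and $|S|\ge2$. Moreover, $a_g\ge1$ for all $g\in S$, since otherwise moving $g$ to $i$ would increase the welfare. Hence $X-a_g\ge1$. For each $g\in S$, we have
$$\alpha\log\frac{B}{B-b_g}\le\alpha\log\frac{y+1+b_g}{y+1}\le f(y+b_g)-f(y)\le f(X)-f(X-a_g)\le\alpha\log\frac{X}{X-a_g}.\tag{6}$$
The second and fourth inequalities are sums of (5). The third holds because the allocation is optimal.

It follows that $b_g/B\le a_g/X$ for all $g\in S$. The left sides sum to $1$ and the right sides sum to at most $1$. So equality holds for every $g\in S$, and hence throughout (6).

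Equality in the first step means that $b_g=B-y-1$. Thus all $b_g$ equal some $b$, and all $a_g$ equal $a=bX/B$. With $|S|=k+1$, we get $y=kb-1$ and $X=(k+1)a$. Equality in the third step now contradicts (4).

(a) ⇒ (b) is [CSY, Proposition 4.14], and (a) ⇒ (c) is immediate.

(c) ⇒ (b): We normalize by means of a large good, following [CSY, Lemma 3.16]. Given $k,a,b$, let $C=(2k+1)b+2ka$, and take the following goods.

- There are $2k$ shared goods, each worth $b$ to agent 1 and $a$ to agent 2.
- One good is worth $b-1$ to agent 1.
- For each $\ell\ge3$, a good $g_\ell$ is worth $C$ to agent $\ell$.
- Agents 1 and 2 value $g_3$ at the amounts that bring their totals to $C$.

All other values are zero. This instance is normalized, integer-valued, and positive-admitting.

If agent 3 does not hold $g_3$, giving it to her changes two utilities from $(x,0)$ with $x\le C$ to $(x',C)$ with $x'\ge0$. This does not lower the welfare. Moving a good away from an agent who values it at zero does not lower the welfare either. So some chosen allocation gives each $g_\ell$ to agent $\ell$, the good worth $b-1$ to agent 1, and the shared goods to agents 1 and 2.

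Among allocations of this form, only those that split the shared goods evenly can be EF1. The even split is therefore strictly better than giving $k-1$ shared goods to agent 1 and $k+1$ to agent 2. This is (4). ∎

As an application, we determine which modified harmonic functions are fair. Montanari et al. [2025] treated $c=0$, and CSY ruled out the values of $c$ outside the interval below.

**Corollary 4.3.** *For $n\ge2$ and $c>-1$, the rule with $h_c$ guarantees EF1 on integer-valued instances if and only if $-\frac12\le c\le\frac1{\log2}-1$.*

*Proof.* Since $h_c(k)-h_c(k-1)=1/(k+c)$, the bounds (5) can hold only with $\alpha=1$. They then read $\sigma(k)-1\le c\le\sigma(k)$, where $\sigma(k)=1/\log(1+1/k)-k$. The sequence $\sigma(k)$ increases strictly from $1/\log2-1$ and has limit $1/2$ [CSY, Lemmas A.1 and 4.19]. So (5) holds for all $k$ exactly on the stated interval, and its first inequality is then strict. Lemma 4.2 and Theorem 4.1 complete the proof. ∎

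## 5 Conclusion

We have determined which sets of values let identical goods single out the logarithm among additive welfarist rules: those that accumulate at zero and do not lie in a geometric progression. Without additivity, a class of identical-good instances singles out MNW exactly when it is rich. We have also characterized the additive welfarist rules that guarantee EF1 for integer-valued instances and for normalized two-agent instances.

Two cases remain open. One is the class of two-agent instances that are both normalized and integer-valued. The other concerns non-identical goods whose values come from an arbitrary set bounded away from zero. Theorem 4.1 handles the integers, and it would be interesting to find an equally simple condition for every such set.

## References

N. H. Bingham, C. M. Goldie, and J. L. Teugels. 1987. *Regular Variation*. Cambridge University Press.

I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. 2019. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3), 12:1–12:32.

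[CST] K. F. Celine, W. Suksompong, and N. Teh. 2026. Characterizing maximum Nash welfare: Envy-freeness and proportionality. arXiv:2610.36712.

[CSY] K. F. Celine, W. Suksompong, and S. M. Yuen. 2026. On the fairness of additive welfarist rules. *ACM Transactions on Economics and Computation* 14(2), 5:1–5:50. Statement numbers refer to arXiv:2412.15472.

O. Eckart, A. Psomas, and P. Verma. 2024. On the fairness of normalized $p$-means for allocating goods and chores. In *Proceedings of the 25th ACM Conference on Economics and Computation*.

L. Montanari, U. Schmidt-Kraepelin, W. Suksompong, and N. Teh. 2025. Weighted envy-freeness for submodular valuations. *Social Choice and Welfare* 65(4), 983–1016.

E. Segal-Halevi and B. Sziklai. 2019. Monotonicity and competitive equilibrium in cake-cutting. *Economic Theory* 68(2), 363–401.

W. Suksompong. 2023. A characterization of maximum Nash welfare for indivisible goods. *Economics Letters* 222, 110956.

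S. M. Yuen and W. Suksompong. 2023. Extending the characterization of maximum Nash welfare. *Economics Letters* 224, 111030.
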